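\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{remark*}{Remark}

\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}

\title{The attainable delay tails of an infinite server system with finite capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers with exponential service requirements arrive by a renewal process of rate $\lambda$ at infinitely many servers, whose fixed rates sum to at most $\mu>\lambda$. They can neither wait nor switch servers. We determine how light the tail of their delay can be made. When routing does not use the service requirements, the attainable tails $e^{-g(t)}$ are described by the inequality $\int_0^\infty g'(t)^2dt\le 2H$, up to an arbitrarily small change in $H$ and a constant factor in the tail. Here $H$ is an explicit integral of the GI/M/1 decay rate. It follows that the minimal probability of missing a long deadline $\tau$ is $\exp(-(1+o(1))\sqrt{2H\tau})$, an exponent $\sqrt2$ times that of the best system of identical servers. When the requirements are observed on arrival, the optimal exponent is asymptotically $(\mu-\lambda)\tau/\log\tau$. In both cases an integral test identifies the concave functions $g$ for which a single design has tail $O(e^{-g(t)})$.
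\end{abstract}

\section{Introduction}\label{sec:intro}
We study how a finite service capacity should be divided among infinitely many servers if long delays are to be as rare as possible. The model is that of Hassin and Ravner \cite{HR}. Arrivals form a renewal process of rate $\lambda$, and the servers are exponential, with rates $\mu_1\ge\mu_2\ge\cdots$ drawn from a total capacity $\mu>\lambda$. Each customer starts service immediately and stays with one server, so delay is the same as service time. Giving more to the fast servers helps the typical customer, but leaves less for one who arrives at the end of a burst.

Hassin and Ravner minimize the expected delay under the \textit{Fastest Server First} (FSF) rule, and their analysis leads to geometrically decreasing rates. In their Section 7 they propose, without solving it, the problem of minimizing the probability that the delay exceeds a threshold $\tau$. Any fixed geometric allocation has a delay tail that is at least polynomial (Remark \ref{rem:geometric}), whereas a single queue with the whole capacity has an exponential tail. We ask how much of this gap can be closed by a better allocation, or by a better routing rule.

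Let $\sigma(c)$ be the root that governs the GI/M/1 queue with service rate $c$, and let
\[
H=\int_\lambda^\mu\log\frac1{\sigma(c)}\,dc .
\]
For Poisson arrivals $H=\mu\log(\mu/\lambda)-\mu+\lambda$. Our main result, Theorem \ref{thm:main}, concerns \emph{blind} routing rules, which, like FSF, do not see the service requirements. Fix a small $\eta>0$. Under every allocation and every blind rule the delay tail is at least a constant times $e^{-g(t)}$, for some increasing concave $g$ with $g(0)=0$ and $\int_0^\infty g'^2\le2H+\eta$. Conversely, every such $g$ with $\int_0^\infty g'^2\le 2H-\eta$ is matched, up to a constant factor, by an explicit allocation under FSF. The constants do not depend on $g$ or on the allocation. The theorem therefore solves the threshold problem of \cite{HR} on the logarithmic scale as $\tau\to\infty$. It also tells us which tails a single allocation can have, and how small the high moments can be.

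We then consider \emph{informed} rules, which observe each requirement on arrival. They do much better, but still cannot give an exponential tail. Table \ref{tbl:results} collects the results. They hold for every $\lambda<\mu$ and every positive inter-arrival time with finite mean.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
Routing & Optimal $-\log\P(\text{delay}>\tau)$ & A single design has tail $O(e^{-g(t)})$ iff\\ \hline
Blind & $\sim\sqrt{2H\tau}$ & $\int_1^\infty g(t)^2\,t^{-2}\,dt<\infty$\\ \hline
Informed & $\sim(\mu-\lambda)\,\tau/\log\tau$ & $\int_1^\infty g(t)\,t^{-2}\log t\,dt<\infty$\\ \hline
\end{tabular}
\caption{In the middle column $\tau\to\infty$, and the design (allocation and rule) may depend on $\tau$. In the last column $g$ is concave and non-decreasing.}\label{tbl:results}
\end{table}

Earlier work on dividing capacity among ordered servers deals mainly with finite loss systems. Blocking is minimized in \cite{TN} and \cite{NE}, and profit is maximized in \cite{HSY}. Optimality properties of FSF for given rates appear in \cite{DLR} and \cite{Ross}. Tail-optimal scheduling has been studied for given servers with a waiting room, for example in \cite{WZ} and, recently and for several servers, in \cite{LHS}. We know of no earlier bound on the optimal delay tail when the rates are the decision variables and waiting is impossible. Our proofs borrow the overflow recursion of \cite{Tak,TN,Yao}, on which \cite{HR} is also based, and exponential test functions in the manner of Kingman \cite{King}. The informed rules use assignment by size intervals \cite{HCM} and the counting argument behind parking functions \cite{KW}.

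\paragraph{Paper outline:}
Section \ref{sec:model} defines the model. Section \ref{sec:blocking} bounds the blocking probabilities from both sides, and Section \ref{sec:tails} derives the main theorem from these bounds. Section \ref{sec:applications} applies it to three design problems. Informed rules are treated in Section \ref{sec:informed}, and Section \ref{sec:discussion} lists what remains open.

\section{Model}\label{sec:model}
The system is empty at time $A_0=0$, and customer $j$ arrives at time $A_j$. The inter-arrival times are independent copies of a random variable $T>0$ with mean $1/\lambda$ and Laplace-Stieltjes Transform (LST) $L_0$. The service requirements $\xi_j$ are exponential with mean one, and are independent of each other and of the arrivals. The distribution of $T$ and the capacity $\mu>\lambda$ are fixed throughout.

An \emph{allocation} is a sequence $\mu_1\ge\mu_2\ge\cdots\ge0$ with sum at most $\mu$. We write $s_n:=\sum_{i\le n}\mu_i$ and $N(v):=\#\{n:\mu_n>v\}$, so that
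\begin{equation}\label{eq:N}
\int_0^\infty N(v)\,dv\le\mu .
\end{equation}
A routing rule sends customer $j$, on arrival, to an idle server $Y_j$. The resulting delay is $S_j=\xi_j/\mu_{Y_j}$. A customer sent to a server of rate zero is \emph{lost}, and has infinite delay. Thus finite loss systems are included. The \emph{delay tail} is
\[
F(t):=\limsup_{m\to\infty}\frac1m\sum_{j=1}^m\P(S_j>t).
\]

\begin{definition}
A rule is blind if $Y_j$ depends only on the arrivals, assignments and departures up to time $A_j$, and on independent randomization. It is informed if $Y_j$ may also depend on $\xi_1,\ldots,\xi_j$.
\end{definition}

FSF is the blind rule that picks the idle server of lowest index. Under FSF, let $p_n$ be the long-run fraction of customers who find the first $n$ servers busy, with $p_0=1$, and let $q_n:=p_{n-1}-p_n$. If $\mu_n>0$ then these customers form a renewal process. Its inter-arrival LST $L_n$ and the probability $p_n$ satisfy (see \cite{Yao} and \cite[Section 2]{HR})
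\[
L_n(s)=\frac{L_{n-1}(s+\mu_n)}{1-L_{n-1}(s)+L_{n-1}(s+\mu_n)},\qquad p_n=\prod_{i=1}^n\ell_i,\qquad \ell_i:=L_{i-1}(\mu_i).
\]
It is convenient to work with $U_n(s):=1/(1-L_n(s))$, for which the recursion reads
\begin{equation}\label{eq:U}
U_n(s)=1+L_{n-1}(s+\mu_n)\,U_{n-1}(s),\qquad s>0 .
\end{equation}
If all rates are positive and $p_n\to0$, then $F(t)=\sum_nq_ne^{-\mu_nt}$, which is the objective proposed in \cite{HR}. It makes no difference under FSF if we insist on using all the capacity, as is done there. Indeed, by \eqref{eq:U}, giving the remainder to the first server lowers every $p_n$, and hence lowers $F$.

For $c\ge0$ let $\sigma(c)$ be the smallest root in $[0,1]$ of $z=L_0(c(1-z))$, and define
\[
h(c):=-\log\sigma(c),\qquad H:=\int_0^\mu h(c)\,dc .
\]
We need the following standard properties of this equation.

\begin{lemma}\label{lem:root}
\leavevmode
\begin{enumerate}[label=\alph*.]
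\item The function $\sigma$ is continuous and positive. It equals one on $[0,\lambda]$ and is strictly decreasing on $[\lambda,\infty)$. Moreover, $L_0(c(1-z))>z$ for $0\le z<\sigma(c)$.
\item For $c>\lambda$ and $s\ge0$ the equation $z=L_0(s+c(1-z))$ has a unique root $Z(c,s)$ in $(0,1)$. It is smooth, $Z(c,0)=\sigma(c)$, and $\partial_cZ=(1-Z)\,\partial_sZ<0$.
\item $U_0(s)\le\mu U_0(\mu)/s$ for $0<s\le\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $1-L_0$ is strictly concave, $\theta U_0(\theta)$ increases strictly and continuously from $\lambda$ to $\infty$ on $(0,\infty)$. This gives part c. A number $z<1$ solves $z=L_0(c(1-z))$ exactly when $z=L_0(\theta)$ and $c=\theta U_0(\theta)$ for some $\theta>0$. This gives the shape of $\sigma$. The inequality in part a holds at $z=0$, and so up to the first root.

For part b, the function $f(z)=L_0(s+c(1-z))$ is strictly convex, $f(0)>0$, and $f(z)<z$ for $z$ slightly below one. It therefore has a unique fixed point in $(0,1)$, where $f'<1$. By the implicit function theorem $Z$ is smooth, with $\partial_sZ=L_0'/(1+cL_0')<0$ and $\partial_cZ=(1-Z)\partial_sZ$, where $L_0'$ is evaluated at $s+c(1-Z)>0$.
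\end{proof}

\begin{remark*}
We write $a\wedge b:=\min\{a,b\}$ and $a^+:=\max\{a,0\}$, and $a\sim b$ means that $a/b\to1$. All constants may depend on $\mu$ and on the distribution of $T$.
\end{remark*}

\section{Blocking probabilities}\label{sec:blocking}
In this section we show that $\sum_{i\le n}h(s_i)$ is essentially the largest possible value of $-\log p_n$. We also show that FSF reaches it when the rates are small and decrease slowly. The first statement holds for every blind rule.

\begin{lemma}\label{lem:lower}
For every $\epsilon>0$ there is a $\gamma>0$ such that, for every allocation, every blind rule and every $n\ge0$,
\[
\liminf_{m\to\infty}\frac1m\sum_{j=1}^m\P(Y_j>n)\ge\gamma e^{-J_n},\qquad\text{where } J_n:=\sum_{i=1}^n\big(h(s_{i-1})+\epsilon\big).
\]
Consequently,
\begin{equation}\label{eq:Flower}
F(t)\ge\gamma\exp(-J_n-\mu_{n+1}t),\qquad n\ge0,\ t\ge0 .
\end{equation}
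\end{lemma}
\begin{proof}
By Lemma \ref{lem:root}a and compactness, there is a $\gamma_0>0$ such that
\[
L_0(c(1-z))\ge(1+\gamma_0)z\qquad\text{for all } c\in[0,\mu],\ z=e^{-\epsilon}\sigma(c).
\]
Let $X_j$ be the number of busy servers among the first $n$ just after customer $j$ is routed. Let $D$ be the number of these servers that finish before the next arrival. Then $X_{j+1}=X_j+1-D-\ind\{Y_{j+1}>n\}$, and so
\begin{equation}\label{eq:step}
\exp(J_{X_{j+1}})\ge\exp(J_{X_j+1-D})-\exp(J_{n+1})\ind\{Y_{j+1}>n\}.
\end{equation}

Condition on the history observed by the rule up to the routing of customer $j$. Put $x=X_j$ and $z=e^{-\epsilon}\sigma(s_x)=e^{-(J_{x+1}-J_x)}$. The increments of $J$ are non-decreasing, hence $\exp(J_{x+1-D})\ge e^{J_x}z^{D-1}$. Since the rule is blind, the residual requirements are independent exponentials, and the $x$ busy servers have total rate at most $s_x$. Given the next inter-arrival time $T$, the variable $D$ is thus stochastically smaller than a Poisson variable with mean $s_xT$. It follows that the conditional mean of $z^{D-1}$ is at least $L_0(s_x(1-z))/z\ge1+\gamma_0$.

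Taking expectations in \eqref{eq:step} and using $J_x\ge0$, we obtain
\[
\E\exp(J_{X_{j+1}})\ge\E\exp(J_{X_j})+\gamma_0-\exp(J_{n+1})\,\P(Y_{j+1}>n).
\]
The expectations are bounded in $j$, so averaging over $j$ proves the first claim with $\gamma=\gamma_0e^{-h(\mu)-\epsilon}$. Finally, $\xi_j$ is independent of $Y_j$, so $\P(S_j>t)\ge\P(Y_j>n)e^{-\mu_{n+1}t}$.
\end{proof}

\begin{remark}\label{rem:geometric}
Suppose that $\mu_{n+1}\le\mu\beta^n$ for all $n$, where $0<\beta<1$. Then \eqref{eq:Flower} with $\epsilon=1$ gives $F(\beta^{-n})\ge\gamma e^{-\mu}e^{-n(h(\mu)+1)}$. Hence the tail of a geometric allocation decays no faster than a power of $t$.
\end{remark}

The opposite bound is more delicate, because it has to hold for all $n$ at once, and the rates may range over arbitrarily many scales. We start the allocation with a block of identical servers whose capacity slightly exceeds $\lambda$. This makes overflows rare, and \eqref{eq:U} then carries the estimate from each server to the next.

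\begin{lemma}\label{lem:upper}
Let $\epsilon>0$ satisfy $\lambda<(1-3\epsilon)\mu$. The following holds for all sufficiently small $\delta>0$, with $k:=\lceil\lambda/((1-3\epsilon)\delta)\rceil$. If an allocation has $\mu_1=\cdots=\mu_k=\delta$, and $\mu_n\ge\delta/n^2$ for $k<n\le m$, then under FSF
\[
\ell_n\le\sigma\big((1-2\epsilon)s_n\big),\qquad k<n\le m .
\]
The threshold for $\delta$ does not depend on $m$ or on the allocation.
\end{lemma}
\begin{proof}
Let $a:=\lambda(1-2\epsilon)/(1-3\epsilon)\in(\lambda,\mu)$, so that $(1-2\epsilon)s_n\ge a$ for $n\ge k$. Put
\[
W(c,s):=\frac1{1-Z(c,s)},\qquad c_n:=(1-\epsilon)s_n,\qquad b_n:=\frac{\delta^3}{(n+1)^6}.
\]
We prove by induction on $n=k,\ldots,m$ that
\begin{equation}\label{eq:induction}
U_n(s)\le W(c_n,s)+\frac{b_n}{s},\qquad 0<s\le\mu-s_n ,
\end{equation}
and we obtain the bound on $\ell_n$ along the way.

\medskip\noindent\textbf{Step 1:} The case $n=k$. Reset the clock at an arrival that finds the first $k$ servers busy. Let $I_j$ be the number of these servers that the $j$th subsequent arrival finds idle, with $I_0=0$. By the renewal property,
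\[
U_k(s)=\sum_{j\ge0}\E\big[e^{-sA_j}\ind\{I_j=0\}\big],\qquad U_0(s)=\sum_{j\ge0}\E e^{-sA_j}.
\]
As long as at most $\epsilon k$ of the servers are idle, their total departure rate is at least $c_k$. Given the past and the next inter-arrival time $T$, the variable $I_{j+1}$ is therefore stochastically larger than $((I_j-1)^++\Pi)\wedge\epsilon k$, where $\Pi$ is Poisson with mean $c_kT$. For $z=Z(c_k,s)$ we have $\E[e^{-sT}z^\Pi]=z$, and so
\[
\E\big[e^{-sT}z^{I_{j+1}}\,\big|\,I_j,A_j\big]\le z^{(I_j-1)^++1}+z^{\epsilon k}=z^{I_j}-(1-z)\ind\{I_j=0\}+z^{\epsilon k}.
\]
Multiply by $e^{-sA_j}$, take expectations and sum over $j\ge0$. The terms $\E[e^{-sA_j}z^{I_j}]$ telescope, leaving $(1-z)U_k(s)\le1+z^{\epsilon k}U_0(s)$. As $z\le\sigma(a)<1$, Lemma \ref{lem:root}c yields
\[
U_k(s)\le W(c_k,s)+\frac{\sigma(a)^{\epsilon k}\,\mu U_0(\mu)}{(1-\sigma(a))\,s}.
\]
The coefficient of $1/s$ is exponentially small in $1/\delta$, so it is at most $b_k$ for small $\delta$.

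\medskip\noindent\textbf{Step 2:} The bound on $\ell_n$. Assume \eqref{eq:induction} for $n-1$, and note that $b_{n-1}\le\mu_n^3$. The map $u\mapsto1-1/u$ is increasing and $1$-Lipschitz on $[1,\infty)$, hence
\begin{equation}\label{eq:Lbound}
L_{n-1}(s+\mu_n)\le Z(c_{n-1},s+\mu_n)+\mu_n^2,\qquad 0\le s\le\mu-s_n .
\end{equation}
In particular $\ell_n\le\sigma(c_{n-1})+\delta^2$. Now $c_{n-1}\ge(1-2\epsilon)s_n+\epsilon\lambda-\delta$, and $\sigma'$ is negative and bounded away from zero on $[a,\mu]$. Thus $\ell_n\le\sigma((1-2\epsilon)s_n)\le\sigma(a)$ for small $\delta$.

\medskip\noindent\textbf{Step 3:} The induction step. By Lemma \ref{lem:root}b, $1+ZW=W$ and $\partial_cW=W\partial_sZ$. Uniformly for arguments in $[a,\mu]\times[0,\mu]$, Taylor's theorem gives
\begin{align*}
1+\big(Z(c,s+x)+x^2\big)W(c,s)&=W(c,s)+x\,\partial_cW(c,s)+O(x^2),\\
W(c+(1-\epsilon)x,s)&=W(c,s)+(1-\epsilon)x\,\partial_cW(c,s)+O(x^2).
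\end{align*}
On this rectangle $\partial_cW$ is negative and bounded away from zero. Hence the first expression is at most the second for $0\le x\le\delta$, when $\delta$ is small. Combining this with \eqref{eq:U}, \eqref{eq:Lbound} and $L_{n-1}(s+\mu_n)\le\ell_n$, we get
\[
U_n(s)\le1+\big(Z(c_{n-1},s+\mu_n)+\mu_n^2\big)W(c_{n-1},s)+\frac{\ell_nb_{n-1}}s\le W(c_n,s)+\frac{\sigma(a)b_{n-1}}{s}.
\]
For small $\delta$ we have $\sigma(a)\le(k/(k+1))^6\le b_n/b_{n-1}$, which proves \eqref{eq:induction}. None of the conditions imposed on $\delta$ involves $n$ or the allocation.
\end{proof}

\section{Attainable delay tails}\label{sec:tails}
We first control the distribution of the rate that a customer receives. Suppose that rates of $v$ or less should be assigned with probability at most a constant times $e^{-\psi(v)}$. The next proposition shows that this can be arranged whenever the area under $\psi$ is less than $H$.

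\begin{proposition}\label{prop:construct}
For every $\eta\in(0,H)$ there is a $C<\infty$ with the following property. If $\psi:(0,\infty)\to[0,\infty)$ is non-increasing and $\int_0^\infty\psi(v)\,dv\le H-\eta$, then there is an allocation with positive rates such that, under FSF, $p_n\to0$ and
\[
\sum_{n=1}^\infty q_ne^{\psi(\mu_n)}\le C .
\]
\end{proposition}
\begin{proof}
Choose first $\epsilon$ and then $\delta$ so small that Lemma \ref{lem:upper} applies, $k\delta<\mu$, $(1-2\epsilon)(\mu+\delta)\le\mu$, and
\begin{equation}\label{eq:choice}
(1-\epsilon)\int_{k\delta}^\mu h\big((1-2\epsilon)c\big)\,dc>H-\eta+2\delta h(\mu).
\end{equation}
This is possible because the left side tends to $H$ as $\delta\to0$ and then $\epsilon\to0$. The choice does not involve $\psi$.

Let $\phi(y):=\inf\{v>0:\psi(v)\le y\}\in[0,\infty]$. This function is non-increasing, and $\int_0^\infty\phi=\int_0^\infty\psi$. Set $\mu_1=\cdots=\mu_k=\delta$ and $y_k=0$, and for $n>k$ define in turn
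\begin{equation}\label{eq:allocation}
\mu_n:=\delta\wedge\Big(\phi(y_{n-1})+\frac{\delta}{n^2}\Big),\qquad w_n:=(1-\epsilon)\,h\big((1-2\epsilon)s_n\big),\qquad y_n:=y_{n-1}+w_n .
\end{equation}
The rates are non-increasing, and $\mu_n\ge\delta/n^2$.

We check the capacity constraint. Suppose that it fails, and let $m$ be the first index with $s_m>\mu$. Since $h$ is non-decreasing, $\sum_{n=k+1}^m\mu_nw_n$ is at least the left side of \eqref{eq:choice}. On the other hand, $w_n\le h(\mu)$ for $n\le m$. With $f:=\delta\wedge\phi$ we thus have
\begin{align*}
\sum_{n=k+1}^m\mu_nw_n&\le\sum_{n=k+1}^mf(y_n)(y_n-y_{n-1})+h(\mu)\sum_{n=k+1}^m\Big(f(y_{n-1})-f(y_n)+\frac\delta{n^2}\Big)\\
&\le\int_0^\infty\phi(y)\,dy+2\delta h(\mu).
\end{align*}
This contradicts \eqref{eq:choice}, so \eqref{eq:allocation} defines an allocation.

By Lemma \ref{lem:upper}, $p_n\le e^{-y_n/(1-\epsilon)}\le e^{-(1+\epsilon)y_n}$ for $n\ge k$. Also $y_n\ge(n-k)w$, where $w:=(1-\epsilon)h((1-2\epsilon)k\delta)>0$, so $p_n\to0$. If $\mu_n=\delta$ then $\psi(\mu_n)\le H/\delta$, because $\psi$ is non-increasing. Otherwise $\mu_n>\phi(y_{n-1})$, and so $\psi(\mu_n)\le y_{n-1}$. Using $q_n\le p_{n-1}$, we conclude that
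\[
\sum_{n=1}^\infty q_ne^{\psi(\mu_n)}\le e^{H/\delta}+\sum_{n>k}e^{-\epsilon y_{n-1}}\le e^{H/\delta}+\frac1{1-e^{-\epsilon w}} .\qedhere
\]
\end{proof}

We pass from rates to delays by a Legendre transform. Let $\G$ be the set of continuous, concave, non-decreasing functions $g$ on $[0,\infty)$ with $g(0)=0$. For $g\in\G$ and $v>0$ define
\[
\En(g):=\int_0^\infty g'(t)^2\,dt,\qquad g^*(v):=\sup_{t\ge0}\big(g(t)-vt\big)=\int_0^\infty\big(g'(t)-v\big)^+dt .
\]
Integrating the last expression over $v$ gives
\begin{equation}\label{eq:legendre}
\int_0^\infty g^*(v)\,dv=\tfrac12\,\En(g).
\end{equation}

\begin{theorem}\label{thm:main}
For every $\eta\in(0,H)$ there is a $C<\infty$ such that:
\begin{enumerate}[label=\alph*.]
\item For every allocation there is a $g\in\G$ with $\En(g)\le2H+\eta$ such that, under every blind rule, $F(t)\ge C^{-1}e^{-g(t)}$ for all $t\ge0$.
\item For every $g\in\G$ with $\En(g)\le2H-\eta$ there is an allocation with positive rates such that, under FSF, $F(t)\le Ce^{-g(t)}$ for all $t\ge0$.
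\end{enumerate}
\end{theorem}
\begin{proof}\leavevmode
\begin{enumerate}[label=\alph*.]
\item Apply Lemma \ref{lem:lower} with $\epsilon=\eta/(2\mu)$, and let $g(t):=\inf_{n\ge0}(J_n+\mu_{n+1}t)$. Then $g\in\G$, and $F\ge\gamma e^{-g}$ by \eqref{eq:Flower}. Taking $n=N(v)$ in the infimum shows that $g^*(v)\le J_{N(v)}$. By \eqref{eq:legendre} and the monotonicity of $h$,
\[
\tfrac12\En(g)\le\int_0^\infty J_{N(v)}\,dv=\sum_{i=1}^\infty\mu_i\big(h(s_{i-1})+\epsilon\big)\le H+\epsilon\mu .
\]
\item By \eqref{eq:legendre}, Proposition \ref{prop:construct} applies to $\psi=g^*$, with $\eta/2$ in place of $\eta$. Since $-\mu_nt\le g^*(\mu_n)-g(t)$,
\[
F(t)=\sum_{n=1}^\infty q_ne^{-\mu_nt}\le e^{-g(t)}\sum_{n=1}^\infty q_ne^{g^*(\mu_n)}\le Ce^{-g(t)}.\qedhere
\]
\end{enumerate}
\end{proof}

\section{Applications}\label{sec:applications}
Because $C$ does not depend on $g$, Theorem \ref{thm:main} reduces design problems that are governed by long delays to optimization over the set $\{\En(g)\le2H\}$. We begin with the threshold problem of \cite{HR}.

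\begin{proposition}\label{prop:deadline}
As $\tau\to\infty$:
\begin{enumerate}[label=\alph*.]
\item The infimum of $F(\tau)$ over all allocations and blind rules satisfies $-\log\inf F(\tau)\sim\sqrt{2H\tau}$. The same is true if only FSF is allowed.
\item For loss systems with $n$ servers of rate $\mu/n$ under FSF, $-\log\inf_nF(\tau)\sim\sqrt{H\tau}$.
\end{enumerate}
\end{proposition}
\begin{proof}\leavevmode
\begin{enumerate}[label=\alph*.]
\item By the Cauchy-Schwarz inequality, $g(\tau)\le\sqrt{\tau\En(g)}$ for $g\in\G$. Equality holds for $g(t)=K(t\wedge\tau)$, and we take $K=\sqrt{(2H-\eta)/\tau}$. Theorem \ref{thm:main} then gives, for every $\eta\in(0,H)$ and all $\tau>0$,
\[
C^{-1}e^{-\sqrt{(2H+\eta)\tau}}\le\inf F(\tau)\le Ce^{-\sqrt{(2H-\eta)\tau}} .
\]
\item Let $P_n$ be the blocking probability of the $n$-server system. Lemma \ref{lem:lower}, and Lemma \ref{lem:upper} with $\delta=\mu/n$, show that for small $\epsilon$ and large $n$,
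\[
\sum_{i=k+1}^nh\Big((1-2\epsilon)\frac{i\mu}n\Big)\le-\log P_n\le\sum_{i=0}^{n-1}h\Big(\frac{i\mu}n\Big)+n\epsilon-\log\gamma .
\]
Hence $-\log P_n\sim nH/\mu$. (For Poisson arrivals this is the familiar exponent of the Erlang Loss Formula.) Now $F(\tau)=P_n+(1-P_n)e^{-\mu\tau/n}$ is within a factor of two of $\max\{P_n,e^{-\mu\tau/n}\}$. One exponent grows with $n$ and the other falls. They balance at $n\sim\mu\sqrt{\tau/H}$, where both are asymptotic to $\sqrt{H\tau}$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
The allocation behind part a has $\phi(y)=(K-y/\tau)^+$. In \eqref{eq:allocation} this term falls by $w_n/\tau$ from one server to the next, and $w_n$ stays between two positive constants. The decline is therefore roughly arithmetic, and it ends after a number of servers of order $\sqrt\tau$.
\end{remark}

This allocation depends on $\tau$. A single allocation cannot have an exponent of order $\sqrt t$ at all large $t$, and the next result says exactly what it can have.

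\begin{proposition}\label{prop:test}
Let $g\in\G$. There are an allocation and a blind rule with $F(t)=O(e^{-g(t)})$ if and only if
\[
\int_1^\infty\frac{g(t)^2}{t^2}\,dt<\infty .
\]
In that case the rule can be taken to be FSF.
\end{proposition}
\begin{proof}
If $F=O(e^{-g})$, then Theorem \ref{thm:main}a provides a $\tilde g\in\G$ with $\En(\tilde g)<\infty$ and $g\le\tilde g+O(1)$. Hardy's inequality states that $\int_0^\infty(\tilde g(t)/t)^2dt\le4\En(\tilde g)$, so the integral converges.

Conversely, suppose that it converges. Concavity gives $g'(t)\le g(t)/t$, so $\int_1^\infty g'^2<\infty$ and $g'(t)\to0$. For $v>0$ let $g_v(t):=\int_0^t(g'(u)\wedge v)\,du$. Then $g_v\in\G$, and $g-g_v$ is bounded. By dominated convergence $\En(g_v)\to0$ as $v\to0$, so Theorem \ref{thm:main}b applies to $g_v$ for small $v$.
\end{proof}

For example, the tail $\exp(-\sqrt t/(\log t)^\beta)$ is attainable if and only if $\beta>1/2$, whatever the load $\lambda/\mu<1$. In particular, some allocation has finite delay moments of all orders. The existence of an allocation with finite mean delay was conjectured in \cite[Remark 2]{HR}. We can also say how small the high moments can be. Let $\|S\|_r:=(\int_0^\infty rt^{r-1}F(t)\,dt)^{1/r}$.

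\begin{proposition}\label{prop:moments}
As $r\to\infty$, the infimum of $\|S\|_r$ over all allocations and blind rules is asymptotic to $r^2/(eH)$. The same is true if only FSF is allowed.
\end{proposition}
\begin{proof}
Suppose that $\|S\|_r<\infty$. Take $g$ and $C$ from Theorem \ref{thm:main}a, and let $m:=C^{1/r}\|S\|_r$. From $\|S\|_r^r\ge t^rF(t)$ we get $g(t)\ge r\log(t/m)$. The choice $t=r/v$ then gives $g^*(v)\ge r\log(r/(emv))$. Integrating over $0<v<r/(em)$ and using \eqref{eq:legendre}, we find $r^2/(em)\le H+\eta/2$.

For the upper bound, apply Proposition \ref{prop:construct} to $\psi(v)=r(\log(v_0/v))^+$, where $v_0=(H-\eta)/r$. This yields
\[
\|S\|_r^r=\Gamma(r+1)\sum_{n=1}^\infty q_n\mu_n^{-r}\le C\,\Gamma(r+1)\,v_0^{-r}.
\]
The result follows because $\Gamma(r+1)^{1/r}\sim r/e$, $C^{1/r}\to1$, and $\eta$ is arbitrary.
\end{proof}

\section{Observable service requirements}\label{sec:informed}
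Under a blind rule a long delay comes from two events: a burst of arrivals pushes a customer to a slow server, and this customer has a large requirement. An informed rule can prevent the combination by keeping fast servers free for large requirements. The capacity that it keeps free has to come out of the slack $\mu-\lambda$, and this leads to different limits.

\subsection{A given deadline}
To reach an exponent $B$, the system must withstand $k$ consecutive requirements of size $B/k$, over a wide range of $k$. Its $k$th fastest idle server should then have rate about $B/(k\tau)$. These rates sum to about $(B/\tau)\log\tau$, which suggests the following result.

\begin{theorem}\label{thm:informed}
As $\tau\to\infty$, the infimum of $F(\tau)$ over all allocations and informed rules satisfies
\[
-\log\inf F(\tau)\sim(\mu-\lambda)\frac{\tau}{\log\tau}.
\]
\end{theorem}
\begin{proof}
Fix $\kappa>0$ and $\epsilon\in(0,1/5)$, and let $B:=\kappa\tau/\log\tau$. A customer is \emph{late} if the delay exceeds $\tau$. Steps 1 and 2 construct a system for $\kappa<\mu-\lambda$, in which only lost customers are late. Steps 3 and 4 prove the converse.

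\medskip\noindent\textbf{Step 1:} Small requirements. Call a customer \emph{small} if $\xi_j\le(\log\tau)^2$, and \emph{large} otherwise. The \emph{type} of a small customer is the least number $b\ge\xi_j$ of the form $\epsilon(1+\epsilon)^i$, with $i=0,1,\ldots$ There are $O(\log\log\tau)$ types. Let $\pi_b$ be the probability of type $b$, and let $m:=\lceil(1+\epsilon)\lambda\tau\rceil$. Type $b$ is given its own pool of
\[
n_b:=\Big\lceil\frac{m\pi_b(e^{\epsilon b}-1)+B}{\epsilon b}\Big\rceil
\]
servers of rate $b/\tau$. A customer who finds the pool full is lost.

Admitted customers leave within time $\tau$. So if customer $j$ finds pool $b$ full, then either $A_j-A_{j-m}\le\tau$, or at least $n_b$ of the preceding $m$ customers have type $b$. By Chernoff's bound, the first event has probability exponentially small in $\tau$. The second has probability at most $\exp(m\pi_b(e^{\epsilon b}-1)-\epsilon bn_b)\le e^{-B}$. Both are independent of $\xi_j$. For large $\tau$, customer $j$ is thus small and late with probability at most $2e^{-B}$.

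The type of a customer is at most $\epsilon+(1+\epsilon)\xi_j$. Hence the pools have total capacity at most
\[
\frac{m}{\epsilon\tau}\Big(\frac{e^{\epsilon^2}}{1-\epsilon(1+\epsilon)}-1\Big)+O\Big(\frac{\log\log\tau}{\log\tau}\Big),
\]
whose limit as $\tau\to\infty$ is $\lambda(1+O(\epsilon))$.

\medskip\noindent\textbf{Step 2:} Large requirements. Add reserve servers $i=1,\ldots,M$, where $M:=\lceil B\rceil$, with rates $B/(i\tau)$. Their total capacity tends to $\kappa$. If $\kappa<\mu-\lambda$ and $\epsilon$ is small, the capacity constraint therefore holds for large $\tau$.

Split the large customers into \emph{clusters}, starting a new cluster whenever more than $\tau$ has passed since the previous large arrival. Large customer $j$ takes the largest index $i\le M$ that satisfies $\xi_j\le B/i$ and has not yet been used in the current cluster. If there is no such index, the customer is lost. Admitted customers leave within time $\tau$, so the reserve is empty at the start of every cluster.

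Suppose that customer $j$ is lost in this way. We claim that the requirements in the cluster, up to and including $\xi_j$, sum to more than $B$. This is clear if all $M$ servers have been used. Otherwise, let $i$ be the smallest unused index. Customer $j$ and the users of servers $1,\ldots,i-1$ were all unable to take server $i$. Each of these $i$ requirements therefore exceeds $B/i$, which proves the claim.

There is thus a chain $j=j_0>j_1>\cdots>j_r$ of large customers, with consecutive arrival times at most $\tau$ apart, whose requirements sum to more than $B$. The expected number of chains of indices that satisfy the condition on arrival times is at most $R^r$, where $R:=\sum_{i\ge1}\P(A_i\le\tau)=O(\tau)$. For a given chain, the conditions on the requirements hold with probability at most $e^{-(1-\epsilon)B}\alpha^{r+1}$, where
\[
\alpha:=\E\big[e^{(1-\epsilon)\xi_1}\ind\{\xi_1>(\log\tau)^2\}\big]=\epsilon^{-1}e^{-\epsilon(\log\tau)^2}.
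\]
For large $\tau$ we have $\sum_{r\ge0}R^r\alpha^{r+1}\le1$. Together with Step 1 this gives $F(\tau)\le3e^{-(1-\epsilon)B}$, which is the required upper bound.

\medskip\noindent\textbf{Step 3:} The free capacity is at most the slack. Now let $\kappa$ be such that, for arbitrarily large $\tau$, some allocation and informed rule have $F(\tau)\le e^{-B}$. We show that $\kappa\le\mu-\lambda$.

Call a server \emph{nearly free} if it is idle, or if its customer has residual requirement at most $\epsilon$. Let $N_u(v)$ be the number of nearly free servers of rate above $v$ at time $u$. Write $\langle\cdot\rangle$ for the expected average over $u\in[0,u_0]$. All upper and lower limits below are taken as $u_0\to\infty$.

The number of arrivals by time $u_0$, divided by $u_0$, converges to $\lambda$ in $L^1$. So the expected number of late customers among them is at most $(\lambda F(\tau)+o(1))u_0$. By the Cauchy-Schwarz inequality, their expected total requirement is at most $(\lambda\sqrt{2F(\tau)}+o(1))u_0$. Every other customer $j$ who arrives by time $u_0-\tau$ receives, before time $u_0$, an amount $(\xi_j-\epsilon)^+$ of service from a server that is not nearly free. The nearly free servers have total rate $\int_0^\infty N_u(v)\,dv$, and $\E(\xi_j-\epsilon)^+=e^{-\epsilon}$. It follows that
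\begin{equation}\label{eq:slack}
\limsup\int_0^\infty\langle N_u(v)\rangle\,dv\le\mu-\lambda e^{-\epsilon}+\lambda\sqrt{2e^{-B}} .
\end{equation}

\medskip\noindent\textbf{Step 4:} The free capacity is at least about $\kappa$. For $v\in[\tau^{\epsilon-1},\tau^{-\epsilon}]$ put
\[
k:=\Big\lfloor\frac{(1-\epsilon)B}{v\tau}\Big\rfloor,\qquad\Delta:=\frac{2k}\lambda,\qquad\Lambda:=\frac{\epsilon\lambda\log\tau}{2\kappa}.
\]
As $\tau\to\infty$ we have $k\to\infty$ and $k\le\tau$, uniformly in $v$. The estimates below hold for all large $\tau$ and all such $v$.

Suppose that the first $k$ customers after time $u$ all arrive by $u+\Delta$, that all have requirements above $v\tau$, and that none is late. Then all of them use servers of rate above $v$. At most $\mu\Delta/(v\tau)\le\epsilon k$ of them leave by $u+\Delta$, so they use at least $(1-\epsilon)k$ distinct servers. Such a server was either nearly free at time $u$, or has rate above $\epsilon/\Delta\ge\Lambda v$. Therefore
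\begin{equation}\label{eq:ready}
N_u(v)\ge(1-\epsilon)k-N(\Lambda v).
\end{equation}

Let $\Omega_u$ be the event that the $k$ customers arrive by $u+\Delta$ and \eqref{eq:ready} fails. Their requirements are independent of $\Omega_u$, and they all exceed $v\tau$ with probability $e^{-kv\tau}\ge e^{-(1-\epsilon)B}$. Hence a late customer arrives in $(u,u+\Delta]$ with probability at least $e^{-(1-\epsilon)B}\P(\Omega_u)$. Averaging over $u$,
\[
\limsup\,\langle\ind_{\Omega_u}\rangle\le e^{(1-\epsilon)B}\lambda\Delta F(\tau)\le2\tau e^{-\epsilon B}\le\epsilon .
\]
The probability that the $k$ customers do not all arrive by $u+\Delta$ is also at most $\epsilon$, uniformly in $u$. This follows from the law of large numbers and the tightness of the residual lifetimes of a renewal process with finite mean. So \eqref{eq:ready} holds with long-run average probability at least $1-2\epsilon$. As $k\ge(1-2\epsilon)B/(v\tau)$, we obtain
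\[
\liminf\,\langle N_u(v)\rangle\ge(1-5\epsilon)\frac{B}{v\tau}-N(\Lambda v).
\]
Integrate over $[\tau^{\epsilon-1},\tau^{-\epsilon}]$. By Fatou's lemma and \eqref{eq:N}, the left side of \eqref{eq:slack} is at least $(1-5\epsilon)(1-2\epsilon)\kappa-\mu/\Lambda$. Letting $\tau\to\infty$ and then $\epsilon\to0$ gives $\kappa\le\mu-\lambda$.
\end{proof}

\subsection{All deadlines at once}
A design that serves all deadlines pays a further price. The rule does not know whether a burst will be followed by a burst of larger requirements, so it needs room for bursts of all scales together. By the next theorem, the tail $\exp(-t/(\log t)^\beta)$ is attainable if and only if $\beta>2$.

\begin{theorem}\label{thm:informedtest}
Let $g\in\G$. There are an allocation and an informed rule with $F(t)=O(e^{-g(t)})$ if and only if
\begin{equation}\label{eq:test2}
\int_1^\infty\frac{g(t)\log t}{t^2}\,dt<\infty .
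\end{equation}
\end{theorem}
\begin{proof}
Both conditions hold if $g$ is bounded. Otherwise $g$ is strictly increasing, and we let $t_i:=g^{-1}(2^i)$. We claim that \eqref{eq:test2} is equivalent to
\begin{equation}\label{eq:series}
\sum_{i=1}^\infty\frac{i\,2^i}{t_i}<\infty .
\end{equation}
Writing $1/t_i=\int_{t_i}^\infty t^{-2}dt$ shows that the series converges together with $\int_1^\infty t^{-2}g(t)\log(1+g(t))\,dt$. For large $t$ with $g(t)\ge\sqrt t$, the factor $\log(1+g(t))$ is of order $\log t$, because $g(t)=O(t)$. The remaining values of $t$ contribute a finite amount to both integrals. This proves the claim.

\medskip\noindent\textbf{Step 1:} Necessity. Suppose that $F\le Ce^{-g}$. Let $K_i:=2^i/(4t_i)$ and $d:=4\mu/\lambda$, and choose $i_0\ge1$ such that $\sum_{i\ge i_0}C2^i\exp(-2^{i-1})<1/2$. Fix $v>0$ and a non-empty finite set $\mathcal I$ of indices $i\ge i_0$ that satisfy $d/t_i\le v\le K_i$. For $i\in\mathcal I$ let $k_i:=\lfloor K_i/v\rfloor\le2^i$, and let $k:=\sum_{i\in\mathcal I}k_i$.

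Divide customers $j+1,\ldots,j+k$ into consecutive blocks of sizes $k_i$, in increasing order of $i$. Let $\Omega_i$ be the event that, for every block $l\le i$, all requirements in block $l$ exceed $vt_l$. Let $\Omega$ be the intersection of these events. As $k_lvt_l\le2^l/4$, we have $\P(\Omega_i)\ge\exp(-2^{i-1})$.

Let $D_i$ be the event that some customer in block $i$ receives a rate of at most $v$. On $\Omega_i$ such a customer has delay above $t_i$. The rule does not see future requirements, so
\[
\P(D_i\mid\Omega)=\P(D_i\mid\Omega_i)\le\exp(2^{i-1})\sum_{j'\in\text{block }i}\P(S_{j'}>t_i).
\]
The upper long-run average of the right side over $j$ is at most $C2^i\exp(-2^{i-1})$. Hence $\sum_{i\in\mathcal I}\P(D_i\mid\Omega)<1/2$ for some $j$. By Markov's inequality, $\P(A_{j+k}-A_j\le2k/\lambda\mid\Omega)\ge1/2$.

With positive probability, then, $k$ customers with requirements above $d$ arrive within time $2k/\lambda$, and all receive rates above $v$. At most $2k\mu/(\lambda d)=k/2$ of them leave during this time, so $N(v)\ge k/2\ge\sum_{i\in\mathcal I}K_i/(4v)$. Since $\mathcal I$ was arbitrary, \eqref{eq:N} gives
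\[
\mu\ge\sum_{i\ge i_0}\frac{K_i}4\int_0^\infty\ind\Big\{\frac d{t_i}\le v\le K_i\Big\}\frac{dv}v=\sum_{i\ge i_0}\frac{K_i}4\Big(\log\frac{2^i}{4d}\Big)^+,
\]
and this implies \eqref{eq:series}.

\medskip\noindent\textbf{Step 2:} Sufficiency, large requirements. Assume \eqref{eq:test2}. Adding $\sqrt t$ to $g$ preserves this condition, so we may assume that $g^{-1}(y)\le y^2$. Let $i_1$ be a large integer. For each $x=2^i$ with $i\ge i_1$, \emph{class} $x$ consists of the customers with $4x<\xi_j\le8x$. It is given its own pool, in which server $n$ has rate $8x/d_n$, where $d_n:=g^{-1}(nx)$. Grouping the values of $n$ dyadically, we see that these pools have total capacity at most
\[
8\sum_{i\ge i_1}\sum_{l\ge i}\frac{2^l}{t_l}\le8\sum_{l\ge i_1}\frac{l\,2^l}{t_l}.
\]
By \eqref{eq:series} this is at most $(\mu-\lambda)/2$ when $i_1$ is large.

We run pool $x$ by means of reservations with exponential lengths, so that \eqref{eq:U} applies. Let $\pi:=e\,\P(4x<\xi_1\le8x)\le e^{1-4x}$. Each customer generates a \emph{token} for the pool with probability $\pi$, and a token carries an exponential mark $\zeta$ with mean one. Since $\pi\P(\zeta>1)$ is the probability of class $x$, the rule can randomize so that the customers of class $x$ are exactly those with a token and $\zeta>1$. A token reserves the unreserved server of lowest index, say $n$, for time $d_n\zeta$. A customer of class $x$ is served there and leaves within time $d_n$, before the reservation ends.

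The tokens form an FSF system with renewal input and service rates $1/d_n\le\mu$. We mark its quantities with a hat. Its input is a thinning of the arrivals, so by Lemma \ref{lem:root}c,
\[
\hat U_0(s)=1+\pi\big(U_0(s)-1\big)\le1+\frac bs,\qquad 0<s\le\mu,\qquad\text{where } b:=\pi\mu U_0(\mu).
\]
Let $a_n:=b\sum_{l=1}^n\hat p_{l-1}d_l$. We claim that $\hat U_n(s)\le1+a_n+b\hat p_n/s$ on $(0,\mu]$. If this holds for $n-1$, then taking $s=1/d_n$ gives $\hat\ell_n\le a_n/(1+a_n)$. By \eqref{eq:U},
\[
\hat U_n(s)\le1+\hat\ell_n\Big(1+a_{n-1}+\frac{b\hat p_{n-1}}s\Big)\le1+a_n+\frac{b\hat p_n}s,
\]
as claimed. Now if $\hat\ell_l\le1/2$ for all $l<n$, then for large $i_1$,
\[
\hat\ell_n\le a_n\le bx^2\sum_{l\ge1}l^22^{1-l}=12\,bx^2\le e^{-2x}.
\]
By induction, $\hat\ell_n\le e^{-2x}$ for all $n$.

Given $t$, let $n\ge1$ be the least integer with $nx>g(t)$. A customer of class $x$ whose delay exceeds $t$ must use a server of index at least $n$. The long-run fraction of such customers is at most $\pi\hat p_{n-1}\le e^{-2nx}\le e^{-x}e^{-g(t)}$. Each customer belongs to class $x$ with probability at most $e^{-4x}$, so dominated convergence lets us sum over $x$. The classes together contribute $O(e^{-g(t)})$ to $F(t)$.

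\medskip\noindent\textbf{Step 3:} Sufficiency, small requirements. The remaining customers have $\xi_j\le x_0:=2^{i_1+2}$. Let $\psi(v):=g(x_0/v)\ind\{v<v_0\}$. Its integral is $x_0\int_{x_0/v_0}^\infty g(t)t^{-2}dt$, which tends to zero with $v_0$. For small $v_0$ we can therefore apply Proposition \ref{prop:construct} to $\psi$, with capacity $(\lambda+\mu)/2$ in place of $\mu$, and obtain one more pool.

Every customer $j$, whatever the requirement, reserves the fastest unreserved server $n$ of this pool for time $\xi_j/\mu_n$. Only those with $\xi_j\le x_0$ are actually served there. The reservations evolve exactly as the FSF system. If $t>x_0/v_0$ and a customer served here has delay above $t$, then $\mu_n<x_0/t$, and so $\psi(\mu_n)\ge g(t)$. By Proposition \ref{prop:construct}, the fraction of such customers is $O(e^{-g(t)})$.

All the pools together have countably many positive rates, with sum at most $\mu$. Sorting them gives the required allocation.
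\end{proof}

\section{Discussion}\label{sec:discussion}
The polynomial delay tail of a geometric allocation can be improved to almost $e^{-\sqrt t}$ by changing the rates alone. Lemma \ref{lem:lower} shows that no other blind routing rule improves on the exponents that FSF attains. Further progress requires information on the service requirements, and even then the tail stays heavier than exponential. The inter-arrival distribution enters the blind exponents only through $H$, and the informed exponent only through $\lambda$. It does not enter either integral test.

Our deadline results are on the logarithmic scale. The constant $C$ in Theorem \ref{thm:main} has not been optimized, and we do not claim that \eqref{eq:allocation} is accurate for moderate $\tau$. The next term in $-\log\inf F(\tau)$ is open, and so is the best exponent of a geometric allocation whose ratio is tuned to $\tau$.

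The requirements are exponential throughout. For other distributions the recursion \eqref{eq:U} is unavailable, and a blind rule can learn from the elapsed service times, so an analogue of Theorem \ref{thm:main} would need a different argument. Finally, Step 1 in the proof of Theorem \ref{thm:informedtest} uses the fact that the rule cannot see future requirements. We do not know whether such knowledge removes the factor $\log t$ from \eqref{eq:test2}.

\end{document}
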